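\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\newtheorem{corollary}{Corollary}

\title{A Reversed Hettmansperger--Randles Step and the Limits of Oracle Power in High-Dimensional Location Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional location tests often estimate a sparse precision matrix in order to recover the power available when the scatter matrix is known. Their theory assumes a bounded spectrum. We study how much dependence can actually be allowed. Consider elliptical data with bounded marginal scales and a precision matrix of bounded $L_1$ norm, whose rows are $\ell_q$-sparse at level $s$ with unknown support. Let the largest eigenvalue of the scatter matrix be of order at most $\kappa$, and put $\delta=s(\log p/n)^{(1-q)/2}$ and $\Gamma=\delta^2\min(\kappa,1+p/n)$. Under one inverse moment condition on the radius, we construct a polynomial-time spatial-sign test that has at least the known-scatter local power whenever $\Gamma\to0$. It inflates a sparse estimator and then applies one Hettmansperger--Randles scatter update with its sign reversed. Conversely, for normal scale mixtures, no test has nontrivial worst-case power at the same distance if $\Gamma\gg\log^3p$. The converse assumes that $\delta\le1$, that $s$ and the norm bounds exceed an absolute constant, and that $s(n/\log p)^{q/2}\gg\log^3p$. Under these side conditions the threshold for oracle power is therefore $\Gamma\asymp1$, up to a logarithmic factor. The attainable region includes cases in which the precision matrix cannot be estimated within any constant factor in the positive semidefinite order.
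\end{abstract}

\section{Introduction}

Testing a location vector is one of the basic problems of multivariate analysis. In fixed dimension, Hotelling's test is affine invariant, and so are its robust counterparts based on Tyler's scatter matrix or the Hettmansperger--Randles (HR) estimator (Tyler, 1987; Randles, 2000; Hettmansperger and Randles, 2002). For a given radial law, their power depends on the location $\mu$ and the scatter matrix $\Sigma$ only through the Mahalanobis distance $\mu^\top\Omega\mu$, where $\Omega=\Sigma^{-1}$.

When the dimension $p$ exceeds the sample size $n$, these tests are not defined. One remedy is to use Euclidean distance (Bai and Saranadasa, 1996; Chen and Qin, 2010; Wang et al., 2015), possibly after removing a few leading eigenvectors (Aoshima and Yata, 2018). A second is ridge regularization (Li et al., 2020), recently developed for elliptical data by Feng et al.\ (2026) and Zhao et al.\ (2026). In both cases the power is governed by a quadratic form other than $\mu^\top\Omega\mu$. A third remedy keeps the Mahalanobis geometry by estimating a sparse covariance or precision matrix (Cai et al., 2014; Fan et al., 2015; Chen et al., 2019).

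Yan, Feng and Zhang (2025) took the third approach to elliptical distributions with a high-dimensional HR estimator. For their sum-type test they state the power function
\begin{equation}\label{oracle}
\Phi\Big(-z_{1-\alpha}+\frac{\D}{\sqrt{2p}}\Big),\qquad \D=np\,\zeta_1^2\,\mu^\top\Omega\mu,
\end{equation}
where $\zeta_1$ is the mean inverse radius. This is the local power of the spatial-sign test with known $\Sigma$, and we call it the \emph{oracle power}. Like the other works in the third group, they assume that the eigenvalues of $\Sigma$ are bounded. But the Mahalanobis and Euclidean distances then agree up to a constant, so the case in which standardization matters most is excluded. A sparse precision matrix does not imply a bounded spectrum: large groups of variables can be strongly correlated through a graph of bounded degree.

This paper asks when sparsity of $\Omega$ makes the oracle power attainable. We keep the sparsity class and the bounded marginal scales of Yan et al.\ (2025), and let $\lambda_{\max}(\Sigma)$ be of order up to $\kappa$. With $\sum_j|\omega_{ij}|^q\le s$ in each row of $\Omega$, define
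\begin{equation}\label{par}
\lambda=\sqrt{\frac{\log p}{n}},\qquad d=s\lambda^{-q},\qquad \delta=d\lambda,\qquad \kappa_*=\min\Big(\kappa,1+\frac pn\Big),\qquad \Gamma=\delta^2\kappa_* .
\end{equation}
Here $d$ is the effective number of nonzero entries in a row, and $\delta$ is the usual operator-norm rate for estimating $\Omega$. That rate gives a small \emph{relative} error when $\delta\kappa\to0$. We show that testing is governed by the much smaller quantity $\Gamma$.

First, for elliptical distributions satisfying one inverse moment condition, we construct a test that attains at least the power (\ref{oracle}) whenever $\Gamma\to0$. For example, if $q=0$ and $s^2(n+p)\log p=o(n^2)$, no condition on $\lambda_{\max}(\Sigma)$ is needed. Neither the support of $\Omega$ nor the number of large eigenvalues has to be known. For arbitrary $\Gamma$, with $\delta\le1$ and $\log p=o(n)$, a variant of the test detects every alternative for which $\D$ exceeds a large multiple of $\sqrt{p(1+\Gamma)}$.

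Second, we prove a converse for normal scale mixtures, which include the normal and $t$ distributions. It assumes that $\delta\le1$, $d\gg\log^3p$, and that $s$ and the norm bounds of the class are at least $40$. If $\Gamma\gg\log^3p$, every test has trivial worst-case power at $\D\asymp\sqrt p$. If in addition $\Gamma\le d$, the separation $\sqrt{p\Gamma}$ is optimal up to a factor $\log^{3/2}p$. Moreover, $\Omega$ cannot be estimated within any constant factor once $\delta\kappa_*\gg\log^2p$. Thus, in the range $\delta^{-1}\log^2p\ll\kappa_*\ll\delta^{-2}$, one can test as well as an oracle who knows a matrix that cannot be learned.

Several ingredients have precedents. The pilot estimator is a feasibility version of CLIME (Cai et al., 2011), applied to sign correlations in the spirit of Liu et al.\ (2012). The reversed HR step is a scale-free relative of negative ridge regularization (Kobak et al., 2020; Tsigler and Bartlett, 2023). Its analysis uses a trace-decrease argument like that for randomly pivoted Cholesky factorization (Chen et al., 2025). The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011), the fact that sparse effects can mask a common shift (Cai and Jin, 2010), and the second moment method for negatively spiked models (Perry et al., 2018). We use these tools to make a sparse precision matrix imitate a dense rank-one perturbation inside the high-variance eigenspace. No result of Yan et al.\ (2025) is used in the proofs.

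Section 2 defines the estimator, and Section 3 applies it to the one-sample problem. Section 4 gives the lower bounds and the resulting threshold. Section 5 lists what remains open. The proofs are in the appendix.

\medskip
\noindent{\bf Notations:} We write $\|x\|$ for the Euclidean norm. For a matrix, $\|\cdot\|_\infty$, $\|\cdot\|_{L_1}$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ denote the largest absolute entry, the largest absolute column sum, the operator norm and the Frobenius norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. If $0\preceq A\preceq B$, then $\|A\|_F\le\|B\|_F$. We set $0^0=0$, and $a\gg b$ means $a/b\to\infty$. The standard normal distribution function and quantiles are $\Phi$ and $z_{1-\alpha}$. Limits are taken along arbitrary sequences of models with $n,p\to\infty$, so they hold uniformly over the stated classes. The constants $C,C_1,\dots$ depend only on the fixed constants $M,q,K_0$ of Section 3, unless stated otherwise.

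\section{The reversed HR estimator}

Let $X_i=\mu+r_i\Sigma^{1/2}u_i$, $i=1,\dots,n$, be i.i.d., where $u_i$ is uniform on the unit sphere of $\mathbb R^p$ and $r_i>0$ is independent of $u_i$. Put $\zeta_k=\E(r_i^{-k})$. We fix the scale by $\Sigma_{11}=1$; the quantity $\D$ does not depend on this choice. The differences $Z_i=X_{2i-1}-X_{2i}$ are elliptical with center $0$ and scatter $\Sigma$, whatever $\mu$ is.

Suppose that $\|\hat\Omega-\Omega\|_{\op}\le\eta$. In a direction of variance larger than $1/\eta$, the error can cancel the whole signal $\mu^\top\Omega\mu$. Using $\hat\Omega+\eta I$ prevents this, but gives too much weight to the leading principal components and so raises the null variance. We remove the excess with one further step. The HR scatter update sums the matrices $Z_iZ_i^\top/(Z_i^\top\hat\Omega Z_i)$. Our step \emph{subtracts} a sum of this form from the current scatter estimate.

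\medskip
\noindent\textbf{Algorithm 1} (Reversed HR estimator). The inputs are the class parameters $M,q,s$ of Assumption \ref{a2} below and a number $L\ge8$. Put
\[
m=\lfloor n/L\rfloor,\quad \ell=C_1\sqrt{\frac{\log p}{m}},\quad \tau=2M^2\ell,\quad \eta=3s\tau^{1-q},\quad \beta=L\Big(\sqrt{\frac mp}+\frac mp\Big),
\]
where $C_1$ is the constant of Lemma \ref{bracket}.
\begin{description}
\item[Step 1.] From $Z_1,\dots,Z_m$ compute
\[
\hat\sigma_j=\exp\Big(\frac1m\sum_{i=1}^m\log\frac{|Z_{ij}|}{|Z_{i1}|}\Big),\qquad
\hat\Sigma_{jk}=\hat\sigma_j\hat\sigma_k\sin\Big\{\frac{\pi}{2m}\sum_{i=1}^m\operatorname{sgn}(Z_{ij}Z_{ik})\Big\}.
\]
\item[Step 2.] Find a symmetric $\tilde\Omega$ with $\|\tilde\Omega\|_{L_1}\le M$ and $\|\hat\Sigma\tilde\Omega-I\|_\infty\le M\ell$. Obtain $\hat\Omega$ by setting to zero all entries of modulus at most $2\tau$.
\item[Step 3.] Put $A_+=\hat\Omega+\eta I$ and $A_-=\hat\Omega-\eta I$.
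\item[Step 4.] Let $\mathbf Z$ have rows $Z_{m+1}^\top,\dots,Z_{2m}^\top$, and let $\Lambda=\diag\{Z_i^\top(A_--\beta A_+)Z_i:\ m<i\le2m\}$. Return
\[
\hat A=A_+-A_+\mathbf Z^\top(\mathbf ZA_+\mathbf Z^\top-\Lambda)^{-1}\mathbf ZA_+ .
\]
\end{description}
If Step 2 is infeasible, $A_+$ is not positive definite, or the inverse in Step 4 does not exist, the tests below accept.

\medskip
The algorithm needs one linear program and one matrix inversion. When the denominators are nonzero, the Woodbury identity gives
\[
\hat A^{-1}=A_+^{-1}-\sum_{i=m+1}^{2m}\frac{Z_iZ_i^\top}{Z_i^\top(A_--\beta A_+)Z_i},
\]
which explains the name. Like the HR update, this expression depends only on the directions of the $Z_i$. The matrix $\hat A$ need not be positive definite.

\section{High-dimensional one-sample location problem}

We consider $H_0:\mu=0$ against $H_1:\mu\ne0$ under the following conditions.

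\begin{assu}[Radius]\label{a1}
$\zeta_2\le K_0\zeta_1^2<\infty$ for a constant $K_0$.
\end{assu}

\begin{assu}[Scatter and precision]\label{a2}
For constants $M\ge1$ and $0\le q<1$, and for $s,\kappa\ge1$ that may depend on $(n,p)$, the matrix $\Sigma$ belongs to the class $\mathcal U$ defined by $\Sigma_{11}=1$ and
\[
\max_j\Sigma_{jj}\le M,\qquad \|\Omega\|_{L_1}\le M,\qquad \max_i\sum_{j=1}^p|\omega_{ij}|^q\le s,\qquad \lambda_{\max}(\Sigma)\le M\kappa .
\]
\end{assu}

Assumption \ref{a1} requires no positive moment. The last condition of Assumption \ref{a2} is void when $\kappa=p$. Up to rescaling, the conditions of Yan et al.\ (2025) imply both assumptions with $\kappa=1$ and $\Gamma\log p\to0$.

The first lemma brackets $\Omega$. The second describes the effect of the reversed step.

\begin{lemma}[Bracketing]\label{bracket}
Suppose that Assumption \ref{a2} holds and $\log p\le m$. For a suitable constant $C_1$, with probability at least $1-C/p$,
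\begin{equation}\label{br}
A_-\preceq\Omega\preceq A_+ .
\end{equation}
Moreover $\eta\le C\sqrt L\,\delta$.
\end{lemma}

\begin{lemma}[Reversed step]\label{rev}
Suppose in addition that $\delta\le1$ and that $L$ exceeds a suitable absolute constant. Condition on $Z_1,\dots,Z_m$ and assume (\ref{br}). On an event $\mathcal G$ of conditional probability at least $1-2e^{-m}$, the matrix $\hat A$ is defined and
\[
\Sigma^{1/2}\hat A\Sigma^{1/2}=I-G+Q,\qquad G\succeq0,\quad 0\preceq Q\preceq2G+2H,\quad 0\preceq H\preceq2\eta\Sigma,
\]
with $\|G\|_F^2\le Cp/L^2$. Furthermore, for every fixed $x\in\mathbb R^p$,
\[
\E(x^\top Gx;\mathcal G)\le\frac{2\|x\|^2}{L},\qquad \E(\|H\|_F^2;\mathcal G)\le CL^3(\Gamma+\sqrt\Gamma)\,p .
\]
\end{lemma}

The error $Q-G$ can be very large in operator norm. However, the part $G$ that reduces the signal is small in each fixed direction. The part $Q$ can only add signal, and it affects the null variance through its Frobenius norm. These properties are enough for testing.

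Let $\mathcal I$ index the $n_1=n-4m$ observations not used by Algorithm 1. Following the form of the statistic of Wang et al.\ (2015), define
\[
Y_i=\frac{X_i}{(X_i^\top A_+X_i)^{1/2}},\qquad T=\frac{\sqrt{p/2}}{n_1}\sum_{i\ne j\in\mathcal I}Y_i^\top\hat AY_j .
\]

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a2} hold and $\Gamma\to0$. Choose $L\to\infty$ with $L^7\Gamma\to0$. Under $H_0$, $T$ converges in distribution to $N(0,1)$. If $\D=O(\sqrt p)$, then
\[
\pr(T>z_{1-\alpha})\ge\Phi\Big(-z_{1-\alpha}+\frac{\D}{\sqrt{2p}}\Big)-o(1).
\]
\end{theorem}

The limit requires no bias correction. To treat large $\Gamma$ and nonlocal alternatives, we use weights that do not depend on $\mu$. Split the observations in $\mathcal I$ into $n_2=\lfloor n_1/2\rfloor$ pairs $(X_i',X_i'')$, and put
\[
\tilde Y_i=\frac{X_i'+X_i''}{\{(X_i'-X_i'')^\top A_+(X_i'-X_i'')\}^{1/2}} .
\]
The paired test rejects when
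\begin{equation}\label{pair}
\sum_{i\ne j}\tilde Y_i^\top\hat A\tilde Y_j>\Big\{\frac2\alpha\sum_{i\ne j}(\tilde Y_i^\top\hat A\tilde Y_j)^2\Big\}^{1/2}.
\end{equation}

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a2} hold, $\delta\le1$ and $\log p=o(n)$. Fix $\alpha,\varepsilon\in(0,1)$. The test (\ref{pair}) has size at most $\alpha$. There are constants $L$ and $C_0$, depending only on $\alpha,\varepsilon,M,q,K_0$, such that its power is eventually at least $1-\varepsilon$ at every alternative with
\[
\D\ge C_0\sqrt{p(1+\Gamma)} .
\]
\end{theorem}

\section{Lower bounds and the threshold for oracle power}

We now take $X_i=\mu+\varsigma_i\Sigma^{1/2}g_i$, where $g_i\sim N(0,I)$ and the $\varsigma_i>0$ are i.i.d.\ and independent of the $g_i$. The law of $\varsigma_i$ may be known to the statistician.

\begin{theorem}\label{t3}
Consider any such normal scale mixture satisfying Assumption \ref{a1}. Suppose that
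\begin{equation}\label{side}
M\ge40,\qquad s\ge40,\qquad \delta\le1,\qquad d\gg\log^3p,
\end{equation}
and that $\delta\kappa_*\gg\log^2p$. Put $\Psi=\min(\Gamma,d)/\log^3p$.

(i) If $0<\D_n=o(\sqrt{p\Psi})$, then every sequence of tests $\phi$ satisfies
\[
\inf_{\Sigma\in\mathcal U,\ \D_n\le\D\le2\D_n}\E_{\mu,\Sigma}\,\phi\ \le\ \sup_{\Sigma\in\mathcal U}\E_{0,\Sigma}\,\phi+o(1).
\]

(ii) For every sequence of estimators $\check\Omega$ and every constant $R\ge1$,
\[
\inf_{\Sigma\in\mathcal U}\pr_{0,\Sigma}\big(R^{-1}\Omega\preceq\check\Omega\preceq R\,\Omega\big)\to0 .
\]
\end{theorem}

The construction explains the form of $\Gamma$; we describe it ignoring logarithms. Divide the variables into $t=p/k$ groups, each with one principal component of variance $k$. A mean pointing in a random direction of the span of these components is undetectable while $n\|\mu\|^2\ll k\sqrt t=\sqrt{pk}$. Weak edges between the groups can raise the precision in that same direction by $\delta$. They remain hidden when $t\gg n$, and they preserve positive definiteness when $\delta^2k\ll d$. The undetected signal $n\mu^\top\Omega\mu$ is then about $\delta\sqrt{pk}$, with $k$ limited by $\kappa$, $p/n$ and $d/\delta^2$.

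For normal data, let $\mathcal B_n(x)$ be the maximin power against $\{\Sigma\in\mathcal U,\ \D\ge x\sqrt{2p}\}$, among tests of size at most $\alpha$ on $\mathcal U$.

\begin{corollary}\label{cor}
For normal data and every fixed $x>0$,
\[
\mathcal B_n(x)\to
\begin{cases}
\Phi(x-z_{1-\alpha}),&\text{if }\Gamma\to0,\\
\alpha,&\text{if }\Gamma\gg\log^3p\text{ and (\ref{side}) holds.}
\end{cases}
\]
\end{corollary}

To see the threshold in exponents, take $M\ge40$, $q=0$, $p=n^a$, $s=n^b$ and $\kappa=n^c$, with $a>1$, $0<b<1/2$ and $c\ge0$. The oracle power is attained if
\[
2b+\min(c,a-1)<1,
\]
and the maximin power is trivial if the strict reverse inequality holds. Estimation within a constant factor already fails when $b+\min(c,a-1)>1/2$.

\section{Conclusion}

For sparse precision matrices with bounded $L_1$ norm and bounded marginal scales, the oracle power is attainable when $\Gamma\to0$. For normal scale mixtures under (\ref{side}), it is lost when $\Gamma\gg\log^3p$. Within this setting, strong dependence and an unknown support interact through one quantity, and the effect of $\lambda_{\max}(\Sigma)$ stops growing at $p/n$.

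Several questions remain. We do not close the logarithmic gap. For $q=0$ the lower bound needs $s\gg\log^3p$, so it does not cover graphs of bounded degree, although Theorems \ref{t1} and \ref{t2} do. For $\Gamma\gg d$, the separation rates in Theorems \ref{t2} and \ref{t3} do not match. Finally, Algorithm 1 uses the class parameters and sample splitting, it is not affine equivariant, and we have not studied it numerically.

\section{Appendix}

\subsection{The lemmas to be used}

We first state the published results that we need.

\begin{lemma}\label{known}
Let $u_1,u_2,\dots$ be i.i.d.\ uniform on the unit sphere of $\mathbb R^p$.

(a) (Vershynin, 2012, Theorems 5.39 and 5.58.) If $\mathbf U$ has rows $u_1^\top,\dots,u_m^\top$, then $\|\mathbf U\mathbf U^\top-I\|_{\op}\le C(\sqrt{m/p}+m/p)$ with probability at least $1-2e^{-m}$, for an absolute constant $C$.

(b) (Paindaveine and Verdebout, 2016.) As $N,p\to\infty$ at any relative rate, $\sqrt{p/2}\,N^{-1}\sum_{i\ne j\le N}u_i^\top u_j$ converges in distribution to $N(0,1)$.

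(c) (Tropp, 2012.) Let $S_j$ be independent centered symmetric $p\times p$ matrices with $\|S_j\|_{\op}\le b$ and $\|\sum_j\E S_j^2\|_{\op}\le\sigma^2$. Then $\pr(\|\sum_jS_j\|_{\op}\ge x)\le2p\exp\{-x^2/(2\sigma^2+2bx/3)\}$.

(d) (Gabber and Galil, 1981; see Hoory et al., 2006, Theorem 8.2.) For every perfect square $k$, there is a symmetric stochastic $k\times k$ matrix $P_k$ with at most $8$ nonzero entries per row whose eigenvalues on the orthogonal complement of the constant vector are at most $5\sqrt2/8<0.9$.
\end{lemma}

We also use elementary facts about a uniform unit vector $u$. For $A,B\succeq0$,
\begin{equation}\label{four}
\E(u^\top Au\cdot u^\top Bu)=\frac{\tr A\,\tr B+2\tr(AB)}{p(p+2)}\le\frac{3\tr A\,\tr B}{p^2}.
\end{equation}
For a unit vector $e$, real $a,b$ and $p\ge10$,
\begin{equation}\label{neg}
\|au+be\|^2\ge\max(a^2,b^2)\{1-(u^\top e)^2\},\qquad \E\{1-(u^\top e)^2\}^{-4}\le C .
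\end{equation}
The first inequality follows by projecting orthogonally to $e$ or to $u$. The second holds because $(u^\top e)^2$ has the $\mathrm{Beta}\{1/2,(p-1)/2\}$ distribution.

\begin{lemma}\label{ustat}
Let $y_1,\dots,y_N$ be i.i.d.\ with mean $\theta$ and $\E y_1y_1^\top=\Xi$. For $B\succeq0$, put
\[
U_B=\frac1{N(N-1)}\sum_{i\ne j}y_i^\top By_j,\qquad a_B=\theta^\top B\theta,\qquad v_B=\frac{\|B^{1/2}\Xi B^{1/2}\|_F}{N}.
\]
Then $\E U_B=a_B$, $\operatorname{Var}U_B\le4a_Bv_B+4v_B^2$ and $\E(y_1^\top By_2)^2=N^2v_B^2$. If $\Xi\preceq C(I/p+\nu\nu^\top)$, then $v_B\le C(\|B\|_F/p+\nu^\top B\nu)/N$.
\end{lemma}

The next three lemmas serve the lower bound.

\begin{lemma}\label{hide}
Let $J\ge1$ be an integer, $0<\gamma\le1$, $\epsilon>0$ and $h=\gamma\epsilon/(2J)$. There is a random variable $V\in[-\epsilon,\epsilon]$ such that $\pr(V=-h)\ge1-\gamma$, $\E V^2\le2\gamma\epsilon^2$, and $\E V^j=0$ for every odd $j\le J$.
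\end{lemma}

\begin{lemma}\label{match}
Let $\Omega'$ be positive definite, with all diagonal entries of $(\Omega')^{-1}$ at most $22$. For $a\ne b$, let $f_y$ be the joint density of $n$ independent normal vectors with given means and common precision $\Omega'+y(e_ae_b^\top+e_be_a^\top)$. Suppose that $V,V'\in[-\epsilon,\epsilon]$ have the same first $J$ moments, where $\epsilon\le1/704$. Then, for an absolute constant $C$,
\[
\|\E f_V-\E f_{V'}\|_{L^1}\le8^{-J}\exp(Cn\epsilon^2).
\]
\end{lemma}

\begin{lemma}\label{inner}
For $\|g\|<1$, let $\mathcal L_{b,g}$ be the density of $N(b,I-gg^\top)$ with respect to $N(0,I)$. Under $N(0,I)$,
\[
\E(\mathcal L_{b,g}\mathcal L_{b',g'})\le e^{b^\top b'}\{1-(g^\top g')^2\}^{-1/2}.
\]
\end{lemma}

\subsection{Proof of main lemmas}

\subsubsection{Proof of Lemma \ref{bracket}}
\begin{proof}
Step 1 depends only on the directions of the $Z_i$, so we may take $Z_i\sim N(0,\Sigma)$. Then $\log|Z_{ij}/Z_{i1}|-\frac12\log\Sigma_{jj}$ is centered and sub-exponential with an absolute constant. Also, $\E\operatorname{sgn}(Z_{ij}Z_{ik})$ is $2/\pi$ times the arcsine of the correlation. The Bernstein and Hoeffding inequalities and a union bound give $\|\hat\Sigma-\Sigma\|_\infty\le\ell$ with probability at least $1-C/p$, if $C_1$ is large enough.

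On this event $\Omega$ is feasible in Step 2, and any feasible $\tilde\Omega$ satisfies $\|\Sigma\tilde\Omega-I\|_\infty\le2M\ell$. Multiplying by $\Omega$ gives $\|\tilde\Omega-\Omega\|_\infty\le\tau$. After thresholding, an entry with $|\omega_{ij}|\le\tau$ is estimated by zero, and every other entry has error at most $3\tau$. Hence
\[
|\hat\omega_{ij}-\omega_{ij}|\le3\min(|\omega_{ij}|,\tau)\le3|\omega_{ij}|^q\tau^{1-q}.
\]
By symmetry, $\|\hat\Omega-\Omega\|_{\op}\le\|\hat\Omega-\Omega\|_{L_1}\le\eta$, which is (\ref{br}). The bound on $\eta$ follows from $m\ge n/(2L)$.
\end{proof}

\subsubsection{Proof of Lemma \ref{rev}}
\begin{proof}
Write $\Sigma^{1/2}A_+\Sigma^{1/2}=I+E$ and $\Sigma^{1/2}A_-\Sigma^{1/2}=I-E'$. By (\ref{br}), $E,E'\succeq0$ and $E+E'=2\eta\Sigma$. In particular,
\begin{equation}\label{Eb}
\tr E\le2M\eta p,\qquad \|E\|_{\op}\le2M\eta\kappa,\qquad \|E\|_F^2\le4M^2\eta^2\kappa p .
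\end{equation}
The matrix $\hat A$ is unchanged when the rows of $\mathbf Z$ are rescaled. We may therefore take $\mathbf Z=\mathbf U\Sigma^{1/2}$, with $\mathbf U$ as in Lemma \ref{known}(a). Let $\mathcal G$ be the event of that lemma. For large $L$ it implies $\|\mathbf U\mathbf U^\top-I\|_{\op}\le\beta/2$.

\emph{The matrix $G$.} Since $\Lambda_{ii}=1-\beta-u_i^\top(E'+\beta E)u_i$, the matrix $\mathbf N=\mathbf U\mathbf U^\top-\Lambda$ satisfies, on $\mathcal G$,
\[
\frac\beta2I\preceq\mathbf N\preceq\diag(b_1,\dots,b_m),\qquad b_i=2\beta+u_i^\top(E'+\beta E)u_i .
\]
Put $G=\mathbf U^\top\mathbf N^{-1}\mathbf U$. Then
\begin{equation}\label{Gb}
\sum_{i=1}^m\frac{u_iu_i^\top}{b_i}\preceq G\preceq\frac2\beta\sum_{i=1}^mu_iu_i^\top .
\end{equation}
The upper bound gives $\E(x^\top Gx;\mathcal G)\le2m\|x\|^2/(p\beta)\le2\|x\|^2/L$. It also gives
\[
\|G\|_F^2\le\|G\|_{\op}\tr G\le Cm(1+m/p)/\beta^2\le Cp/L^2 .
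\]

\emph{The decomposition.} Put $H=E^{1/2}(I+E^{1/2}GE^{1/2})^{-1}E^{1/2}$. Then $0\preceq H\preceq E$ and $HGE=EGH=E-H$. The matrix inverted in Step 4 is $\mathbf N+\mathbf UE\mathbf U^\top\succ0$. By the Woodbury identity,
\[
S:=\mathbf U^\top(\mathbf N+\mathbf UE\mathbf U^\top)^{-1}\mathbf U=G-GHG .
\]
Thus $GHG\preceq G$, $SE=GH$, $ES=HG$ and $ESE=E-H$. It follows that
\[
\Sigma^{1/2}\hat A\Sigma^{1/2}=(I+E)-(I+E)S(I+E)=I-G+(I-G)H(I-G).
\]
Take $Q=(I-G)H(I-G)$. Then $0\preceq Q\preceq2H+2GHG\preceq2H+2G$.

\emph{The size of $H$.} Define $H_i$ as $H$, but with $G$ replaced by $\sum_{j\le i}u_ju_j^\top/b_j$. Then $E=H_0\succeq H_1\succeq\dots\succeq H_m$, and $H\preceq H_m$ on $\mathcal G$ by (\ref{Gb}). With $F=2\beta I+E'+(1+\beta)E$, the rank-one update formula gives
\[
\tr H_{i-1}-\tr H_i=\frac{u_i^\top H_{i-1}^2u_i}{b_i+u_i^\top H_{i-1}u_i}\ge\frac{u_i^\top H_{i-1}^2u_i}{u_i^\top Fu_i}.
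\]
For $a\ge0$ and $b>0$, the Cauchy--Schwarz inequality gives $(\E a)^2\le\E(a/b)\,\E(ab)$. Together with (\ref{four}), this shows that the last ratio has expectation at least $\|H_{i-1}\|_F^2/(3\tr F)$, given $u_1,\dots,u_{i-1}$. Summing over $i$ and using monotonicity,
\[
\E\|H_m\|_F^2\le\frac{3\tr E\,\tr F}{m}\le\frac{C\eta(\beta+\eta+\beta\eta)p^2}{m}
=Cp\Big\{\frac{\eta^2p}{m}+L(1+\eta)\eta\Big(1+\sqrt{\frac pm}\Big)\Big\}.
\]
Use $\eta\le C\sqrt L\delta$, $\delta\le1$ and $m\ge n/(2L)$. The right side is then at most $CL^3(\Gamma'+\sqrt{\Gamma'})p$, where $\Gamma'=\delta^2(1+p/n)$. On the other hand, (\ref{Eb}) gives $\|H\|_F^2\le CL\delta^2\kappa p$. The claim follows because $\Gamma=\min(\Gamma',\delta^2\kappa)$.
\end{proof}

\subsubsection{Proof of Lemma \ref{ustat}}
\begin{proof}
Hoeffding's variance formula shows that a $U$-statistic with symmetric kernel $\psi(1,2)$ has variance at most
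\begin{equation}\label{hoef}
\frac4N\E\big[\E\{\psi(1,2)\mid1\}^2\big]+\frac4{N^2}\E\psi(1,2)^2 .
\end{equation}
Here the first expectation is $\theta^\top B\Xi B\theta\le a_BNv_B$, and the second is $\tr\{(B\Xi)^2\}=N^2v_B^2$. The last claim follows from the monotonicity of the Frobenius norm.
\end{proof}

\subsubsection{Proof of Lemma \ref{hide}}
\begin{proof}
Let $f$ be an odd polynomial of degree at most $J$ with $|f|\le1$ on $[-\epsilon,\epsilon]$. Bernstein's polynomial inequality gives $|f'(x)|\le J/\sqrt{\epsilon^2-x^2}$. Since $f(0)=0$ and $h\le\epsilon/2$, we get $|f(h)|\le2hJ/\epsilon=\gamma$.

By the Hahn--Banach and Riesz theorems, the functional $f\mapsto f(h)$ on these polynomials is represented by a signed measure on $[-\epsilon,\epsilon]$ of total variation at most $\gamma$. Reflecting its negative part about zero gives a positive representing measure of mass at most $\gamma$. Add a unit mass at $-h$ and normalize. The resulting law integrates every such $f$ to zero and gives mass at least $1/(1+\gamma)\ge1-\gamma$ to $-h$. Its second moment is at most $h^2+\gamma\epsilon^2\le2\gamma\epsilon^2$.
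\end{proof}

\subsubsection{Proof of Lemma \ref{match}}
\begin{proof}
The matrix $(\Omega')^{-1}(e_ae_b^\top+e_be_a^\top)$ has two nonzero eigenvalues $\alpha_1,\alpha_2$, which are real and at most $44$ in modulus. The formula for $f_y$ extends holomorphically to $|y|\le8\epsilon$, where $|\alpha_iy|\le1/2$. Gaussian integration gives
\[
\|f_y\|_{L^1}=\prod_{i=1}^2\Big(\frac{|1+\alpha_iy|}{1+\alpha_i\operatorname{Re}y}\Big)^{n/2}
\le\prod_{i=1}^2(1+4\alpha_i^2|y|^2)^{n/4}\le e^{Cn\epsilon^2}.
\]
By Cauchy's formula, the $j$th Taylor coefficient of $f_y$ has $L^1$ norm at most $e^{Cn\epsilon^2}(8\epsilon)^{-j}$. The terms with $j\le J$ cancel in $\E f_V-\E f_{V'}$. The remaining terms contribute at most $2e^{Cn\epsilon^2}\sum_{j>J}8^{-j}$.
\end{proof}

\subsubsection{Proof of Lemma \ref{inner}}
\begin{proof}
Let $z,z'$ be independent standard normal variables, and put $c=b+\mathrm izg$ and $c'=b'+\mathrm iz'g'$. Comparing Fourier transforms shows that $\mathcal L_{b,g}(x)=\E_z\exp(c^\top x-c^\top c/2)$. All integrals converge absolutely because $\|g\|,\|g'\|<1$. Integrating over $x$ first and then taking moduli,
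\[
\E(\mathcal L_{b,g}\mathcal L_{b',g'})=\E e^{c^\top c'}\le e^{b^\top b'}\,\E e^{-zz'g^\top g'}=e^{b^\top b'}\{1-(g^\top g')^2\}^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of main results}

\subsubsection{Proof of Theorem \ref{t1}}
\begin{proof}
Since $s\ge1$ and $\Gamma\to0$, eventually $n^{-1/2}\le\lambda\le\delta\le\sqrt\Gamma$. Hence $\log p=o(m)$, $\eta\to0$ and $n_1/n\to1$. Condition on any values of $Z_1,\dots,Z_m$ for which (\ref{br}) holds; all bounds below are uniform in these values. Put
\[
\nu=\zeta_1\Omega^{1/2}\mu,\qquad t_n=\frac1{n\sqrt p},
\]
so that $\|\nu\|^2=\D/(np)=O(t_n)$. By Lemma \ref{rev}, the matrices $G$, $H$ and $Q$ have Frobenius norm $o_P(\sqrt p)$. We also have
\begin{equation}\label{two}
\|E\|_{\op}=o(p),\qquad \|E\|_{\op}=o(n\sqrt p),\qquad \|H\|_{\op}=o_P(n).
\end{equation}
The first relation follows from (\ref{Eb}). For the others, distinguish two cases. If $\kappa\le1+p/n$, then $\|H\|_{\op}\le\|E\|_{\op}\le C\sqrt L\,\Gamma/\delta=o(\sqrt n)$. Otherwise $p\le n\Gamma/\delta^2=o(n^2)$, and they follow from the first relation and $\|H\|_F=o_P(\sqrt p)$.

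\emph{Step 1: the standardized signs.} Write
\[
y_i=\Omega^{1/2}Y_i=w_i(u_i+h_i),\qquad h_i=\frac{\Omega^{1/2}\mu}{r_i},\qquad w_i=\|(I+E)^{1/2}(u_i+h_i)\|^{-1},
\]
and drop the index. Since $w\le\|u+h\|^{-1}$, (\ref{neg}) gives $\E(w^8\mid r)\le C$. Moreover,
\[
\E u^\top Eu\le2M\eta\to0,\qquad \E\|(I+E)^{1/2}h\|^2\le K_0(1+\|E\|_{\op})\|\nu\|^2\to0 .
\]
Thus $w\to1$ in probability, and hence in $L^4$. Put $\Delta=y-u=(w-1)u+wh$. By the Cauchy--Schwarz inequality, (\ref{four}) and Assumption \ref{a1},
\begin{equation}\label{cov}
\E\Delta\Delta^\top\preceq o(1/p)I+C\nu\nu^\top,\qquad \Xi:=\E yy^\top\preceq C(I/p+\nu\nu^\top).
\end{equation}

Next consider $\theta=\E y=\E(wh)+\E(wu)$. We have $|\E\{(w-1)/r\}|=o(\sqrt{\zeta_2})=o(\zeta_1)$, so $\E(wh)=\{1+o(1)\}\nu$. Let $w_0=\|(I+E)^{1/2}u\|^{-1}\le1$. By symmetry $\E(w_0u)=0$, and $|w-w_0|\le w\|(I+E)^{1/2}h\|$. Conditioning on $r$, for every unit vector $e$ we get
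\[
|\E(w\,e^\top u)|\le Cp^{-1/2}(1+\|E\|_{\op})^{1/2}\|\nu\|=o(1)\|\nu\| .
\]
Therefore $\|\theta-\nu\|=o(1)\|\nu\|$. Note that $\theta$ does not depend on the observations used in Step 4 of Algorithm 1.

\emph{Step 2: the main term.} Use the notation of Lemma \ref{ustat} with $N=n_1$. On $\mathcal G$,
\[
T=\sqrt{p/2}\,(n_1-1)(U_I-U_G+U_Q).
\]
Let $U^0$ be the $U$-statistic with kernel $u_1^\top u_2$. Then $U_I-U^0$ has kernel $\psi=u_1^\top\Delta_2+\Delta_1^\top u_2+\Delta_1^\top\Delta_2$. This kernel has mean $\|\theta\|^2$, and its conditional mean given the first observation is $y_1^\top\theta$. By (\ref{cov}),
\[
\E\psi^2\le\frac6p\E\|\Delta\|^2+3\|\E\Delta\Delta^\top\|_F^2=o(1/p),\qquad
\theta^\top\Xi\theta=O(t_n/p+t_n^2).
\]
So (\ref{hoef}) gives $U_I=U^0+\|\nu\|^2+o_P(t_n)$.

\emph{Step 3: the corrections.} By Lemma \ref{rev}, both $\theta^\top G\theta$ and $\nu^\top G\nu$ are $O_P(t_n/L)$. Lemma \ref{ustat} then shows that $a_G$ and $v_G$ are $o_P(t_n)$, so $U_G=o_P(t_n)$.

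By (\ref{two}), $\nu^\top Q\nu\le2\nu^\top G\nu+2\|H\|_{\op}\|\nu\|^2=o_P(nt_n)$. Hence $v_Q=o_P(t_n)$. Given $\hat A$, Chebyshev's inequality shows that, with probability at least $1-x^{-2}$,
\[
U_Q\ge a_Q-2x\sqrt{a_Qv_Q}-2xv_Q\ge-(x^2+2x)v_Q .
\]
Thus $U_Q\ge-o_P(t_n)$. Under $H_0$ we have $a_Q=0$, and then $U_Q=o_P(t_n)$. Altogether,
\[
T\ge\sqrt{p/2}\,(n_1-1)U^0+\frac{\D}{\sqrt{2p}}+o_P(1),
\]
with equality under $H_0$. Lemma \ref{known}(b) completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{t2}}
\begin{proof}
Under $H_0$, given the output of Algorithm 1, the $\tilde Y_i$ are independent and symmetric. Multiply them by independent random signs. This leaves the right side of (\ref{pair}) unchanged. Over the signs, the left side has mean zero and variance $2\sum_{i\ne j}(\tilde Y_i^\top\hat A\tilde Y_j)^2$. Chebyshev's inequality gives the size bound.

For the power, condition on $Z_1,\dots,Z_m$ satisfying (\ref{br}). We take $L$ to be a large constant, so that $\eta\le C$; in this proof $C$ may depend on $\varepsilon$. For a generic pair,
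\[
y=\Omega^{1/2}\tilde Y=w(r'u'+r''u'')+2w\,\Omega^{1/2}\mu,\qquad w=\|(I+E)^{1/2}(r'u'-r''u'')\|^{-1}.
\]
The first term of $y$ is odd in $(u',u'')$, so $\theta=\E y=2(\E w)\Omega^{1/2}\mu$. By (\ref{neg}) and (\ref{four}), that term has second moment matrix at most $CI/p$, and $\E w^2\le C\,\E(r'r'')^{-1}=C\zeta_1^2$.

Jensen's inequality gives $\E(w\mid r',r'')\ge\{(r'^2+r''^2)(1+\tr E/p)\}^{-1/2}$. The Paley--Zygmund inequality gives $\pr(r^{-1}\ge\zeta_1/2)\ge1/(4K_0)$. Hence $\E w\ge\zeta_1/C$, and so
\[
\|\theta\|^2\ge\frac{\D}{Cnp},\qquad \E yy^\top\preceq C(I/p+\theta\theta^\top).
\]

Put $P=I+Q$ and $a=\theta^\top P\theta\ge\|\theta\|^2$. By Lemma \ref{rev} and Markov's inequality, for large $L$ and $C$ we have
\[
\theta^\top G\theta\le a/4,\qquad \|P\|_F+\|G\|_F\le C\sqrt{p(1+\Gamma)},
\]
with probability at least $1-\varepsilon/3-o(1)$. On this event, Lemma \ref{ustat} with $N=n_2$ gives
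\[
v:=v_P+v_G\le C\Big\{\frac{\sqrt{p(1+\Gamma)}}{np}+\frac an\Big\}\le Ca\Big(\frac1{C_0}+\frac1n\Big).
\]
Divide (\ref{pair}) by $n_2(n_2-1)$ and condition on $\hat A$. The left side is $U_P-U_G$. Its mean is at least $3a/4$ and its standard deviation is at most $4\sqrt{av+v^2}$. The right side has second moment at most $4v^2/\alpha$. If $C_0$ and $n$ are large, then with probability at least $1-\varepsilon/3$ the left side exceeds $a/2$ and the right side does not.
\end{proof}

\subsubsection{Proof of Theorem \ref{t3}}
\begin{proof}
We reveal the $\varsigma_i$ and condition on them. The data are then the independent vectors $X_i/\varsigma_i\sim N(\mu/\varsigma_i,\Sigma)$. Since $\E\varsigma_i^{-2}=(p-2)\zeta_2$,
\begin{equation}\label{Sn}
S_n:=\sum_{i=1}^n\varsigma_i^{-2}=O_P(np\zeta_1^2).
\end{equation}
The assumptions imply $p/n\to\infty$ and $\lambda=\delta/d=o(\log^{-3}p)$. Throughout, $n$ is large.

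\emph{Step 1: the base matrix.} Let $k$ be the largest perfect square not exceeding
\[
\frac{\min\{\kappa_*,\,1/(d\lambda^2)\}}{400\log p},
\]
and let $t=\lfloor(p-1)/k\rfloor$. For a small absolute constant $c>0$, put
\[
\epsilon=c\lambda,\qquad \gamma=\frac{cd}p,\qquad J=\lceil2\log p\rceil,\qquad h=\frac{\gamma\epsilon}{2J}.
\]
Here $\gamma\le1$ because $d\le1/\lambda\le\sqrt n$. Since $hp=c^2\delta/(2J)$, we have $hp\le1$, $kt\asymp p$, and
\begin{equation}\label{rel}
k\le\kappa,\qquad t\ge100\,n\log p,\qquad hk^2t\to\infty,\qquad (hp)^2k\asymp\Psi .
\end{equation}
In particular $k\to\infty$.

Let $\Omega_0$ be block diagonal, with $t$ blocks equal to $(1+1/k)I-P_k$, where $P_k$ is given by Lemma \ref{known}(d). On the remaining coordinates, which include the first, let $\Omega_0$ be the identity. Each row of $\Omega_0$ has at most $9$ nonzero entries, and $\|\Omega_0\|_{L_1}\le3$. Each of the $t$ blocks of $\Sigma_0=\Omega_0^{-1}$ has eigenvalue $k$ on the constant vector, and its other eigenvalues are at most $10$. Hence $(\Sigma_0)_{jj}\le11$ and $\|\Sigma_0\|_{\op}=k$. If $B$ is the $p\times t$ matrix of block indicators, then
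\begin{equation}\label{BB}
B^\top B=kI,\qquad B^\top\Omega_0B=I,\qquad B^\top\Sigma_0B=k^2I .
\end{equation}

\emph{Step 2: two priors.} Let $\xi$ be uniform on $\{-1,1\}^t$ and put $v=B\xi$. For coordinates $a<b$ in the union of the $t$ blocks, let $V_{ab}$ be independent copies of the variable in Lemma \ref{hide}, and let $\sigma_{ab}$ be independent random signs. Set
\[
\Omega=\Omega_0+hvv^\top+W,\qquad \mu=\theta v,
\]
where $\theta\ge0$ is a scalar to be chosen. The matrix $W$ is symmetric, with
\[
W_{ab}=v_av_bV_{ab}\ \text{ under the \emph{sparse prior}},\qquad W_{ab}=\sigma_{ab}V_{ab}\ \text{ under the \emph{reference prior}},
\]
and all its other entries are zero. Under the reference prior, $W$ is independent of $v$. When $\Omega$ is not positive definite, we give the data an arbitrary fixed law.

Call $W$ \emph{regular} if $-\Omega_0/2\preceq W\preceq\Omega_0/2$. Given $v$, suppose that each entry has one of the two laws above or is zero. The entries are then independent and centered, are bounded by $\epsilon$, and have variance at most $2\gamma\epsilon^2$. With $x_a=\Sigma_0^{1/2}e_a$,
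\[
\Sigma_0^{1/2}W\Sigma_0^{1/2}=\sum_{a<b}W_{ab}(x_ax_b^\top+x_bx_a^\top).
\]
Each summand has norm at most $22\epsilon=o(1/\log p)$. Since $(x_ax_b^\top+x_bx_a^\top)^2\preceq22(x_ax_a^\top+x_bx_b^\top)$, the variance parameter in Lemma \ref{known}(c) is at most
\[
44\gamma\epsilon^2pk=44c^3d\lambda^2k\le c^3/\log p .
\]
For small $c$, it follows that
\begin{equation}\label{reg}
\pr(W\text{ is not regular}\mid v)\le2p^{-3}.
\end{equation}

\emph{Step 3: the sparse prior concentrates on $\mathcal U$.} An off-diagonal entry of $\Omega-\Omega_0$ is either identically zero or equal to $v_av_b(h+V_{ab})$. It has modulus at most $2\epsilon$ and vanishes with probability at least $1-\gamma$. Since $d\gg\log p$, the Chernoff bound shows that, with probability tending to one, every row has at most $2cd$ such nonzero entries. For small $c$ this gives
\[
\|\Omega\|_{L_1}\le3+h+4c^2\delta\le4,\qquad \max_a\sum_b|\omega_{ab}|^q\le36+2cd\lambda^q\le s .
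\]
If $W$ is regular, then $\Sigma\preceq2\Sigma_0$, so $\Sigma_{jj}\le22$ and $\lambda_{\max}(\Sigma)\le2\kappa$. Also $\Sigma_{11}=1$. Thus $\Sigma\in\mathcal U$ with prior probability tending to one.

\emph{Step 4: the data cannot distinguish the priors.} Fix $v$ and $\theta$. Pass from the sparse prior to the reference prior one entry at a time. The two laws of an entry have the same first $J$ moments, because their even moments agree and their odd moments up to order $J$ vanish.

Condition on all other entries, and let $W^0$ be $W$ with the current entry set to zero. If $W^0$ is regular, Lemma \ref{match} applies to $\Omega'=\Omega_0+hvv^\top+W^0\succeq\Omega_0/2$. The replacement then changes the law of the data by at most $8^{-J}p^{Cc^2}\le p^{-3}$ in $L^1$, for small $c$. By (\ref{reg}), the unconditional change is at most $5p^{-3}$. There are fewer than $p^2$ entries. Hence the two laws of the data given $v$ are within $5/p$ in $L^1$, uniformly in $v$, $\theta$ and the $\varsigma_i$.

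\emph{Step 5: the dense perturbation is invisible.} Work under the reference prior and fix a regular $W$. Put $\Omega_W=\Omega_0+W$ and multiply the observations by $\Omega_W^{1/2}$. They become $N(b/\varsigma_i,I-gg^\top)$, where
\[
b=\theta\,\Omega_W^{1/2}v,\qquad f=\Omega_W^{-1/2}v,\qquad g=\frac{\sqrt h\,f}{(1+h\|f\|^2)^{1/2}} .
\]
Let $\mathcal L_v$ be their joint density with respect to the standard normal law, and let $\E_0$ denote expectation under that law. Primes refer to an independent copy of $\xi$, and $\rho=g^\top g'$. Lemma \ref{inner} gives
\begin{equation}\label{LL}
\E_0(\mathcal L_v\mathcal L_{v'})\le e^{S_nb^\top b'}(1-\rho^2)^{-n/2}.
\end{equation}
By (\ref{BB}) and regularity, $B^\top\Omega_WB$ has eigenvalues in $[1/2,3/2]$, and $K=k^{-2}B^\top\Omega_W^{-1}B$ has eigenvalues in $[2/3,2]$. Conditioning on $\xi$ and using $\cosh x\le e^{x^2/2}$,
\begin{equation}\label{mm}
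\E_{\xi,\xi'}\,e^{2S_nb^\top b'}\le\exp(9S_n^2\theta^4t/2).
\end{equation}
Also $|\rho|\le3|\xi^\top K\xi'|/(2t)$, so Hoeffding's inequality gives $\pr(|\rho|>x)\le2e^{-tx^2/18}$. In every case,
\[
1-\rho^2\ge1-\|g\|^2\ge(1+2hk^2t)^{-1}\ge(1+2k)^{-1}\ge1/p .
\]
Splitting according to whether $|\rho|\le1/2$, and using $t\ge100\,n\log p$, we obtain
\begin{equation}\label{rr}
\E(1-\rho^2)^{-n}\le\E e^{2n\rho^2}+2p^ne^{-t/72}\le1+\frac{4n}{t/18-2n}+2p^ne^{-t/72}\to1 .
\end{equation}

\emph{Step 6: proof of (i).} Choose $\theta_1>0$ by $np\zeta_1^2\theta_1^2h(kt)^2=\D_n$. For regular $W$,
\[
h(kt)^2\le v^\top\Omega v\le h(kt)^2+3t/2 .
\]
Since $hk^2t\to\infty$, the mean $\mu=\theta_1v$ then satisfies $\D_n\le\D\le2\D_n$. By (\ref{Sn}) and (\ref{rel}),
\[
S_n\theta_1^2\sqrt t=O_P\Big(\frac{\D_n}{hp\sqrt{pk}}\Big)=O_P\Big(\frac{\D_n}{\sqrt{p\Psi}}\Big)=o_P(1).
\]
Now combine (\ref{LL})--(\ref{rr}) by the Cauchy--Schwarz inequality. For both $\theta=0$ and $\theta=\theta_1$, we get $\E_0(\E_\xi\mathcal L_v-1)^2=o_P(1)$, uniformly over regular $W$. Both mixtures over $\xi$ are therefore close to the same normal law.

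Average over $W$ and the $\varsigma_i$, and use Step 4. Under the sparse prior, the laws of the data for $\theta=0$ and $\theta=\theta_1$ are at total variation distance $o(1)$. By Step 3, these priors put probability $1-o(1)$ on the null and alternative sets in (i), respectively. This proves (i).

\emph{Step 7: proof of (ii).} Take $\theta=0$, put $\Omega_v=\Omega_0+hvv^\top$, and define the event
\[
\mathcal A_v=\{(2R)^{-1}\Omega_v\preceq\check\Omega\preceq2R\,\Omega_v\}.
\]
For regular $W$, the event in (ii) is contained in $\mathcal A_v$. By Steps 3 and 4, it suffices to show that $\mathcal A_v$ has probability $o(1)$ under the reference prior.

If $\mathcal A_v\cap\mathcal A_{v'}$ is nonempty, then $\Omega_v\preceq4R^2\Omega_{v'}$. Evaluating both forms at $v$ gives
\[
hk^2t^2\le4R^2\{t+hk^2(\xi^\top\xi')^2\}.
\]
Since $hk^2t\to\infty$, this forces $|\xi^\top\xi'|\ge t/(4R)$, which has probability $o(1)$. For regular $W$, two applications of the Cauchy--Schwarz inequality and (\ref{LL}) yield
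\[
\{\E_\xi\E_0(\mathcal L_v\mathbf 1_{\mathcal A_v})\}^2
\le\E_{\xi,\xi'}\E_0(\mathcal L_v\mathcal L_{v'}\mathbf 1_{\mathcal A_v\cap\mathcal A_{v'}})
\le\Big[\E(1-\rho^2)^{-n}\ \pr\Big(|\xi^\top\xi'|\ge\frac t{4R}\Big)\Big]^{1/2}.
\]
By (\ref{rr}), the right side tends to zero uniformly in $W$.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor}}
\begin{proof}
Suppose that $\Gamma\to0$, and fix $\varepsilon\in(0,\alpha/2)$. Reject if the test of Theorem \ref{t1} rejects at level $\alpha-2\varepsilon$, or if the test of Theorem \ref{t2} rejects at level $\varepsilon$. The size is eventually at most $\alpha$ on $\mathcal U$. Theorem \ref{t1} covers $\D\le2C_0\sqrt p$, and Theorem \ref{t2} covers all larger $\D$. The worst-case power is therefore at least
\[
\min\{\Phi(x-z_{1-\alpha+2\varepsilon}),\,1-\varepsilon\}-o(1).
\]
Letting $\varepsilon\to0$ gives the lower bound on $\mathcal B_n(x)$.

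For the upper bound, take $\Sigma=I$ and a uniform prior for $\mu$ on the sphere $\D=x\sqrt{2p}$. The likelihood ratio increases with $n\|\bar X\|^2$, so the chi-square test is most powerful. Since $p\zeta_1^2\to1$, its power tends to $\Phi(x-z_{1-\alpha})$.

In the second case, $\delta\kappa_*\ge\Gamma\gg\log^2p$ and $\Psi\to\infty$. Theorem \ref{t3}(i) with $\D_n=x\sqrt{2p}$ gives $\mathcal B_n(x)\le\alpha+o(1)$. The constant test attains $\alpha$.
\end{proof}

\section*{References}
\begin{description}\small
\item Aoshima, M. and K. Yata (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. \emph{Statist. Sinica} 28, 43--62.
\item Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.
\item Cai, T. T. and J. Jin (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.
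\item Cai, T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.
\item Cai, T. T., W. Liu, and Y. Xia (2014). Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. B} 76, 349--372.
\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Chen, S. X., J. Li, and P.-S. Zhong (2019). Two-sample and ANOVA tests for high dimensional means. \emph{Ann. Statist.} 47, 1443--1474.
\item Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
\item Chen, Y., E. N. Epperly, J. A. Tropp, and R. J. Webber (2025). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.} 78.
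\item Fan, J., Y. Liao, and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.
\item Feng, L., L. Zhou, and X. Wang (2026). Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.
\item Gabber, O. and Z. Galil (1981). Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. System Sci.} 22, 407--420.
\item Hettmansperger, T. P. and R. H. Randles (2002). A practical affine equivariant multivariate median. \emph{Biometrika} 89, 851--860.
\item Hoory, S., N. Linial, and A. Wigderson (2006). Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 439--561.
\item Kobak, D., J. Lomond, and B. Sanchez (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{J. Mach. Learn. Res.} 21.
\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
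\item Li, H., A. Aue, D. Paul, J. Peng, and P. Wang (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{Ann. Statist.} 48, 1815--1847.
\item Liu, H., F. Han, M. Yuan, J. Lafferty, and L. Wasserman (2012). High-dimensional semiparametric Gaussian copula graphical models. \emph{Ann. Statist.} 40, 2293--2326.
\item Paindaveine, D. and T. Verdebout (2016). On high-dimensional sign tests. \emph{Bernoulli} 22, 1745--1769.
\item Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.
\item Randles, R. H. (2000). A simpler, affine-invariant, multivariate, distribution-free sign test. \emph{J. Amer. Statist. Assoc.} 95, 1263--1268.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
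\item Tsigler, A. and P. L. Bartlett (2023). Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.} 24.
\item Tyler, D. E. (1987). A distribution-free $M$-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 234--251.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, 210--268. Cambridge University Press.
\item Wang, L., B. Peng, and R. Li (2015). A high-dimensional nonparametric multivariate test for mean vector. \emph{J. Amer. Statist. Assoc.} 110, 1658--1669.
\item Yan, G., L. Feng, and X. Zhang (2025). High-dimensional Hettmansperger--Randles estimator and its applications. arXiv:2505.01669.
\item Zhao, P., L. Feng, and X. Wang (2026). Cauchy-combined Hettmansperger--Randles location tests in high dimensions. arXiv:2610.04251.
\end{description}

\end{document}
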